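# EPSILON DUALITY IN VECTOR OPTIMIZATION: SHORT PROOFS AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

## PREFACE

I. Vályi's 1987 paper on epsilon solutions leads to a theorem asserting that four optimality conditions are equivalent. That theorem is false as printed. Of its twelve implications we prove seven and refute the other five. We then restore the equivalence by amending two of the conditions and the definition of a supporting cone. The proof is short and self-contained. It uses no convexity, and it needs compact level sets only for the statements about cones. We also prove the paper's strong duality theorem directly, for finite dimensional convex problems under the Slater condition.

## CONTENTS

1. Introduction
2. Epsilon Solutions and Saddle Points
3. Duality and the Perturbation Map
4. Supporting Cones
5. Conclusion
6. References

## 1. INTRODUCTION

Lagrangian duality for vector problems was developed by T. Tanino and Y. Sawaragi [1]. Its geometry was studied by H. Nakayama [2], and the book by these three authors [3] gives a full account. I. Vályi obtained saddle point theorems for approximate solutions in [4] and built a duality theory on them in [5]. Later work on approximate saddle points and duality includes that of J. Dutta and V. Vetrivel [6] and of C. Gutiérrez, L. Huerga, V. Novo and C. Tammer [7].

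The principal results of [5] are the strong duality theorem (Theorem 3.2 there) and the summarizing equivalence theorem (Theorem 4.1 there). The latter compares four conditions:

- (a) the saddle point property;
- (b) a multiplier rule;
- (c) primal and dual optimality;
- (d) conical support.

This theorem cannot be proved at its printed strength. The true relations are

$$\text{(d)}\Longrightarrow\text{(a)}\Longleftrightarrow\text{(b)}\Longrightarrow\text{(c)},$$

and a linear program in one variable shows that neither outer arrow can be reversed. We prove these relations, a corrected four-way equivalence, and the whole of the strong duality theorem, with convexity understood in its usual sense. We know of no earlier correction.

The arguments of [5] rest on three saddle point theorems stated there without proof and on a proposition from [3]. Here everything is reduced to a single relation: the value $f(x_0)$ belongs to the dual map at a given multiplier. Primal and dual optimality follow from this relation by a set inclusion. The multiplier rule follows by a change of tolerance, and conical support by taking a linear preimage. The only outside tools are finite dimensional separation and Zorn's lemma.

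The simplification lies in this arrangement, and the ingredients are known. Rank one multipliers and the separation argument belong to the exact theory [1], [3]. The compactness argument is of the kind used by H. W. Corley [8]. The linear map of Section 4, the description of its image and the change of tolerance occur in substance in the proofs of Proposition 4.2, Proposition 3.4 and Theorem 4.1 of [5]. No result of these papers is assumed.

## 2. EPSILON SOLUTIONS AND SADDLE POINTS

Let $X$, $Y\ne\{0\}$ and $Z$ be real finite dimensional spaces. Closed, convex, pointed cones $C\subset Y$ and $K\subset Z$ with nonempty interiors define the orders $\le$, in which equality is allowed. The dual cones are $C^+$ and $K^+$, and $L^+$ is the set of linear maps $R:Z\to Y$ with $R(K)\subset C$. We put

$$P=C\setminus\{0\}.$$

Pointedness gives $C+P=P$. The tolerance $\varepsilon\in C$ is arbitrary throughout.

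**Definition 2.1.** For $H\subset Y$ let

$$\varepsilon\text{-min}(H)=\{y\in H: y-\varepsilon\notin H+P\},\qquad 
\varepsilon\text{-max}(H)=\{y\in H: y+\varepsilon\notin H-P\}.$$

**Definition 2.2.** Let $\emptyset\neq\Delta\subset X$, $f:\Delta\to Y$, $g:\Delta\to Z$ and $F=\{x\in\Delta:g(x)\le0\}$. A point $x_0\in F$ is an *$\varepsilon$-solution* if $f(x_0)\in\varepsilon\text{-min}(f(F))$. It is a *proper $\varepsilon$-solution* if some $y^*\in\operatorname{int}C^+$ satisfies

$$\langle y^*,f(x_0)-\varepsilon\rangle\le\langle y^*,f(x)\rangle\qquad\forall x\in F.$$

The *Slater condition* requires $g(x_1)\in-\operatorname{int}K$ for some $x_1\in\Delta$.

**Definition 2.3.** The *Lagrangian* is $\Phi(x,R)=f(x)+Rg(x)$, and $\Omega(R)=\{\Phi(x,R):x\in\Delta\}$. A pair $(x_0,R_0)\in\Delta\times L^+$ is an *$\varepsilon$-saddle point* if $\Phi(x_0,R_0)$ is $\varepsilon$-minimal in $\Omega(R_0)$ and $\varepsilon$-maximal in $\{\Phi(x_0,R):R\in L^+\}$.

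These notions agree with those of [5].

**Proposition 2.1.** *Let $(x_0,R_0)\in\Delta\times L^+$. The maximality requirement in Definition 2.3 holds if and only if $x_0\in F$ and*

$$-R_0g(x_0)-\varepsilon\notin P.\tag{S}$$

**Proof.** If $x_0\in F$, the set $\{\Phi(x_0,R):R\in L^+\}$ has the greatest element $\Phi(x_0,0)=f(x_0)$. It therefore meets $\Phi(x_0,R_0)+\varepsilon+P$ exactly when $f(x_0)$ lies there, that is, when (S) fails.

If $x_0\notin F$, separating $g(x_0)$ from $-K$ gives $z^*\in K^+$ with $\langle z^*,g(x_0)\rangle=1$. Take $p\in P$ and $R=R_0+\langle z^*,\cdot\rangle(\varepsilon+p)\in L^+$. Then $\Phi(x_0,R)=\Phi(x_0,R_0)+\varepsilon+p$, so maximality fails. ∎

## 3. DUALITY AND THE PERTURBATION MAP

**Definition 3.1.** For $R\in L^+$ put

$$A(R)=\Omega(R)+C,\qquad D_\varepsilon(R)=\varepsilon\text{-min}(A(R)).$$

The *dual problem* $(D_\varepsilon)$ asks for the $\varepsilon$-maximal elements of $\bigcup_{R\in L^+}D_\varepsilon(R)$.

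For $x\in F$ we have $f(x)=\Phi(x,R)-Rg(x)$ with $-Rg(x)\in C$. Hence

$$f(F)\subset A(R)\qquad\forall R\in L^+.\tag{1}$$

Since $A(R)+P=\Omega(R)+P$, it follows that for $x_0\in F$

$$f(x_0)\in D_\varepsilon(R)\iff f(x_0)-\varepsilon\notin\Omega(R)+P.\tag{2}$$

We call the problem *convex* if $\Delta$ is convex and $f$, $g$ satisfy the convexity inequality in the orders of $C$ and $K$ respectively. The next result contains Theorem 3.2 of [5], without the compactness and continuity assumed there.

**Theorem 3.1.**

*(a) If $x_0\in F$ and $f(x_0)\in D_\varepsilon(R)$ for some $R\in L^+$, then $x_0$ is an $\varepsilon$-solution and $f(x_0)$ is $\varepsilon$-maximal for $(D_\varepsilon)$.*

*(b) Let the problem be convex and satisfy the Slater condition. If $x_0$ is a proper $\varepsilon$-solution, then $f(x_0)\in D_\varepsilon(R)$ for some $R\in L^+$, and so $f(x_0)$ is $\varepsilon$-maximal for $(D_\varepsilon)$.*

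**Proof.** (a) The value $f(x_0)$ is $\varepsilon$-minimal in $A(R)$, hence in the subset $f(F)$. By (1) it also lies in every $A(R_1)$. Thus no $y\in D_\varepsilon(R_1)$ satisfies $y-\varepsilon\in f(x_0)+P$, which is the asserted maximality.

(b) Take $y^*$ from Definition 2.2. The function $\varphi(x)=\langle y^*,f(x)-f(x_0)+\varepsilon\rangle$ is convex on $\Delta$ and nonnegative on $F$. So the set

$$\{(g(x)+k,\ \varphi(x)+t):x\in\Delta,\ k\in K,\ t>0\}\subset Z\times\mathbb R$$

is convex and misses the origin. Some functional $(z^*,\lambda)\ne0$ is therefore nonnegative on it. Scaling up $k$ and $t$ shows that $z^*\in K^+$ and $\lambda\ge0$. Taking $k=0$ and $t\to0$ gives

$$\langle z^*,g(x)\rangle+\lambda\varphi(x)\ge0\qquad\forall x\in\Delta.$$

With $\lambda=0$ this would fail at the Slater point, so we may assume $\lambda=1$.

The functional $y^*$ is strictly positive on $P$. Choose $e\in P$ with $\langle y^*,e\rangle=1$ and put $R=\langle z^*,\cdot\rangle e\in L^+$. The last inequality becomes

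$$\langle y^*,\Phi(x,R)\rangle\ge\langle y^*,f(x_0)-\varepsilon\rangle\qquad\forall x\in\Delta.$$

Hence $f(x_0)-\varepsilon\notin\Omega(R)+P$. Now apply (2) and part (a). ∎

Read literally, Definition 2.1 of [5] calls $f$ convex as soon as its range plus $C$ is a convex set, which is true of every real function. Section 3 of [5] uses the convexity of the feasible sets, so the usual meaning is evidently intended. Under the literal meaning part (b) is false. For $\Delta=[0,2]$, $f(x)=-x^2$, $g(x)=x-1$ and $\varepsilon=0$, the optimal value is $-1$, while every dual value is at most $\min(-R,R-4)\le-2$.

We turn to the perturbed problems.

**Definition 3.2.** For $u\in Z$ let $F(u)=\{x\in\Delta:g(x)\le u\}$. The *perturbation map* and its epigraph are

$$W_\varepsilon(u)=\varepsilon\text{-min}(f(F(u))),\qquad \operatorname{epi}W_\varepsilon=\{(u,y):y\in W_\varepsilon(u)+C\}.$$

For statements about this map we use the following hypothesis.

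**(H)** *All the sets $N(u,y)=\{x\in\Delta:g(x)\le u,\ f(x)\le y\}$ are compact.*

It follows from the standing assumptions of [5], namely that $\Delta$ is compact, $f$ is $C$-continuous and $g$ is $K$-continuous. Indeed, $C$-continuity makes $f^{-1}(V)$ open in $\Delta$ for every open set $V$ with $V+C=V$. This applies to $V=Y\setminus(y-C)$, and the same argument works for $g$.

**Proposition 3.1.** *Under (H), for every $\varepsilon\in C$ the set $\operatorname{epi}W_\varepsilon$ equals*

$$E=\{(g(x),f(x)):x\in\Delta\}+K\times C.$$

**Proof.** The inclusion $\operatorname{epi}W_\varepsilon\subset E$ is immediate. Let $(u,y)\in E$, so that $B=f(N(u,y))$ is nonempty. For a nonempty chain $T\subset B$, the sets $N(u,t)$, $t\in T$, are nested, nonempty and compact. A common point $x$ gives a lower bound $f(x)\in B$ of $T$.

By Zorn's lemma $B$ has a minimal element $m$, and $m\le y$. Every element of $f(F(u))$ below $m$ lies in $B$. So $m$ is minimal, and hence $\varepsilon$-minimal, in $f(F(u))$. Thus $y\in W_\varepsilon(u)+C$. ∎

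## 4. SUPPORTING CONES

For $R\in L^+$ define

$$J_R(u,y)=y+Ru,\qquad M_R=J_R^{-1}(C).$$

As $C$ is pointed, the lineality space $l(M_R)=M_R\cap(-M_R)$ is the kernel of $J_R$.

**Definition 4.1.** The cone $M_R$ *$\varepsilon$-supports* $\operatorname{epi}W_\varepsilon$ at $(u,y)$ if $y\in W_\varepsilon(u)$ and

$$\big((u,y-\varepsilon)-M_R\big)\cap\operatorname{epi}W_\varepsilon\ \subset\ (u,y-\varepsilon)+l(M_R).\tag{3}$$

In [5] the right hand side is the single point $(u,y-\varepsilon)$. That stricter requirement can fail even at an exact saddle point of a linear program, as Example 4.1(iv) shows. The choice does not affect which of the printed implications are true. We prove those starting from (d) with the weaker requirement, and in our counterexamples to those ending in (d) even the weaker requirement fails.

**Proposition 4.1.** *Assume (H), and let $x_0\in F$ and $R\in L^+$. Then $M_R$ $\varepsilon$-supports $\operatorname{epi}W_\varepsilon$ at $(0,f(x_0))$ if and only if $f(x_0)\in D_\varepsilon(R)$.*

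**Proof.** We have

$$M_R\setminus l(M_R)=J_R^{-1}(P),\qquad J_R(E)=\Omega(R)+R(K)+C=A(R).$$

By Proposition 3.1, inclusion (3) at $(0,f(x_0))$ therefore says that $f(x_0)-\varepsilon\notin A(R)+P$. By (1) this means $f(x_0)\in D_\varepsilon(R)$. The remaining requirement $f(x_0)\in W_\varepsilon(0)$ then follows from Theorem 3.1(a). ∎

Fix $(x_0,R_0)\in\Delta\times L^+$ and put

$$\eta=\varepsilon-R_0g(x_0).$$

If $x_0\in F$, then $\eta\ge\varepsilon$, so all the preceding results apply with the tolerance $\eta$. In our notation the four conditions of Theorem 4.1 in [5] are as follows.

- **(a)** $(x_0,R_0)$ is an $\varepsilon$-saddle point.
- **(b)** $\Phi(x_0,R_0)\in\varepsilon\text{-min}(\Omega(R_0))$, $x_0\in F$, and (S) holds.
- **(c)** $x_0$ is an $\eta$-solution, and $f(x_0)$ is $\eta$-maximal for $(D_\eta)$.
- **(d)** $x_0$ is an $\eta$-solution, and $M_{R_0}$ $\varepsilon$-supports $\operatorname{epi}W_\varepsilon$ at $(0,f(x_0))$.

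Condition (b) in [5] also lists $R_0g(x_0)\le0$, which follows from $x_0\in F$. The amended conditions are these.

- **(c′)** Condition (c) holds, the dual value is attained at $R_0$, that is $f(x_0)\in D_\eta(R_0)$, and (S) holds.
- **(d′)** $x_0$ is an $\eta$-solution, $M_{R_0}$ $\eta$-supports $\operatorname{epi}W_\eta$ at $(0,f(x_0))$, and (S) holds.

**Theorem 4.1.** *Under (H),*

$$\text{(d)}\Longrightarrow\text{(a)}\Longleftrightarrow\text{(b)}\Longleftrightarrow\text{(c′)}\Longleftrightarrow\text{(d′)}\Longrightarrow\text{(c)}.$$

*The implications among (a), (b), (c′) and (c) hold without (H).*

**Proof.** Proposition 2.1 gives (a) ⇔ (b).

Each of (b), (c′) and (d′) includes $x_0\in F$ and (S). Given these two facts, each is equivalent to

$$f(x_0)\in D_\eta(R_0).$$

For (b) this is (2), because $\Phi(x_0,R_0)-\varepsilon=f(x_0)-\eta$. For (c′) it is Theorem 3.1(a). For (d′) it is Proposition 4.1 together with Theorem 3.1(a). Moreover, (c′) contains (c).

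Finally assume (d). Then $x_0\in F$, and Proposition 4.1 and (2) give

$$f(x_0)-\varepsilon\notin\Omega(R_0)+P.$$

In particular $f(x_0)-\varepsilon\notin\Phi(x_0,R_0)+P$, which is (S). The set $\Omega(R_0)+P$ is stable under addition of $C$, so it also misses the smaller vector $\Phi(x_0,R_0)-\varepsilon$. This proves (b). ∎

For $\varepsilon=0$ and $x_0\in F$, condition (S) is the complementarity relation $R_0g(x_0)=0$. It forces $\eta=0$, so the equivalence then concerns exact solutions throughout.

A single problem shows that the remaining printed implications fail and that each amendment is needed.

**Example 4.1.** Let $X=Y=Z=\mathbb R$, $C=K=[0,\infty)$ and

$$\Delta=[-1,1],\qquad f(x)=x,\qquad g(x)=-x.$$

All the assumptions of [5] hold, including the Slater condition. We have $F=[0,1]$ and $\Phi(x,R)=(1-R)x$. For every $\delta\ge0$,

$$D_\delta(R)=\big[-|1-R|,\ \delta-|1-R|\big].$$

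The union of these intervals is $(-\infty,\delta]$, and its $\delta$-maximal elements form $[0,\delta]$. Thus (c) means $0\le x_0\le\eta$, where $\eta=\varepsilon+R_0x_0$. Condition (S) means $R_0x_0\le\varepsilon$.

(i) *Condition (c) does not imply (a), and (S) is needed in (c′) and (d′).* Take $0\le\varepsilon\le\frac12$ and $(x_0,R_0)=(1,1)$. Then $f(x_0)=1\in D_\eta(1)=[0,1+\varepsilon]$. So (c) holds, as does everything in (c′) and (d′) except (S). Since (S) fails, so do (a), (b) and (d).

Changing the multiplier does not help. An $\varepsilon$-saddle point $(1,R)$ would need $R\le\frac12$ by (S), and then $\Phi(1,R)-\Phi(-1,R)\ge1>\varepsilon$.

(ii) *Attainment at $R_0$ is needed in (c′).* Take $0\le\varepsilon\le\frac12$ and $(x_0,R_0)=(0,0)$. Both (c) and (S) hold. But $\Phi(0,0)-\Phi(-1,0)=1>\varepsilon$, so (a) fails.

(iii) *Condition (a) does not imply (d), so the tolerance in (d′) cannot be kept at $\varepsilon$.* Take $\varepsilon=1$ and $(x_0,R_0)=(1,\frac12)$. Then

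$$\min_x\Phi(x,R_0)=-\tfrac12,\qquad \Phi(x_0,R_0)=\tfrac12,\qquad \max_R\Phi(x_0,R)=1,$$

so (a) and (b) hold. However $f(x_0)=1\notin D_1(\frac12)=[-\frac12,\frac12]$, and (d) fails by Proposition 4.1.

(iv) *The lineality space is needed in (3).* Take $\varepsilon=0$ and the exact saddle point $(x_0,R_0)=(0,1)$, for which $\eta=0$. The set $(-M_1)\cap E$ contains every point $(u,-u)$ with $|u|\le1$, so it is not a single point.

Case (iii) also bears on the proof of strong duality in [5], which passes from the existence of an $\varepsilon$-saddle point to $f(x_0)\in D_\varepsilon(R)$. The multiplier of an $\varepsilon$-saddle point need not have this property. Our proof of Theorem 3.1(b) constructs a suitable multiplier directly.

## 5. CONCLUSION

For convex problems, the strong duality theorem of [5] follows from inclusion (1) and one separation argument. The equivalence theorem of [5] is false as printed, and Theorem 4.1 and Example 4.1 decide all twelve of its implications.

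The discrepancy comes from the tolerances. For a feasible point, and under (H), condition (d) means $f(x_0)\in D_\varepsilon(R_0)$. The saddle point property means $f(x_0)\in D_\eta(R_0)$ together with (S). Condition (c) means only that $f(x_0)\in D_\eta(R)$ for some $R$. Once the conditions share the same multiplier, the same tolerance and the requirement (S), they express one and the same relation.
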